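# Convex Piecewise Quadratic Functions on Arbitrary Polyhedra: A Quadratic Plus Chain Monitoring Functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sun proved that a difference-definite convex piecewise quadratic function (CPQF) defined on boxes is a convex quadratic function plus a separable CPQF. We obtain a decomposition that needs neither hypothesis. Every CPQF with finitely many polyhedral pieces equals, on its domain, a quadratic function plus a chain function. The latter is the optimal value of a separable convex quadratic program with nested constraints and affine right-hand sides. A CPQF of $n$ variables is difference-definite if and only if it is the sum of a quadratic function, a convex piecewise affine function, and chain functions with positive weights and at most $n$ constraints each. The bound $n$ is sharp, and a local invariant gives the exact number of linear forms needed in each summand. Sun's theorem follows on boxes. In general the quadratic term is allowed to be nonconvex. We show that this is unavoidable, even in the plane, if the chains are to have bounded length.

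**Key Words.** Convex polyhedra, monitoring functions, monotropic programming, nested constraints, partial separability, piecewise quadratic functions.

## 1. Introduction

By a convex piecewise quadratic function (CPQF) we mean a proper convex function on $\mathbb R^n$ whose domain can be divided into finitely many convex polyhedra, with a polynomial expression of degree at most two on each. Following Sun (Ref. 1), we call it *difference-definite* if the expressions on any two neighboring polyhedra differ by a function with a positive or negative semidefinite Hessian. This paper asks which simple convex functions are needed to build a CPQF.

The natural candidates are the monitoring functions of extended linear-quadratic programming (Refs. 2 and 3),
$$\rho_{VQ}(u)=\sup_{y\in V}\{y^Tu-y^TQy/2\},$$
where $V$ is a convex polyhedron and $Q$ is positive semidefinite. We need only one family of them. For $0<t_1\le\dots\le t_k$, let
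$$\rho_t(u)=\sup_{y\ge0}\Big\{y^Tu-\tfrac12\sum_{i,j}\min(t_i,t_j)\,y_iy_j\Big\}.\tag{1}$$
With $t_0=0$ and weights $w_j=t_j-t_{j-1}$, the dual form is
$$\rho_t(u)=\min\Big\{\tfrac12\sum_j w_j\zeta_j^2\ \Big|\ w_1\zeta_1+\dots+w_j\zeta_j\ge u_j,\ j=1,\dots,k\Big\}.\tag{2}$$
This is the cost of meeting cumulative demands $u_j$ in a production smoothing problem of the Modigliani–Hohn type (Ref. 4). We call $x\mapsto\rho_t(Ax+b)$ a *chain function of length $k$*. It is *strict* if $t_1<\dots<t_k$. A chain function of length one is a positive multiple of $(a^Tx+b)_+^2$, where $z_+=\max(z,0)$.

The main theorem of Ref. 1 (Proposition 3.2 there) states that a difference-definite CPQF whose polyhedra are boxes is a convex quadratic function plus a separable CPQF. Singh (Ref. 5) characterized and parametrized the same class, again on boxes. For arbitrary polyhedra, Nouiehed, Pang, and Razaviyayn (Ref. 6) and Cui, Chang, Hong, and Pang (Ref. 7) gave difference-of-convex representations built from the individual expressions and the distances to the polyhedra. These do not have the form of a quadratic function plus simple convex terms.

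More is known for piecewise affine functions. They are max-min combinations of their expressions (Ref. 8) and linear combinations of maxima of $n+1$ affine functions (Refs. 9 and 10). The number $n+1$ cannot be lowered in general (Refs. 10 and 11). Koutschan, Ponomarchuk, and Schicho (Ref. 12) determined the least number for a given function on $\mathbb R^n$ from its iterated jumps. We borrow that invariant.

We prove two representations. Both hold on the domain of $f$, which may be unbounded, and in both $q$ is a quadratic function that need not be convex.

1. Every CPQF has the form $f(x)=q(x)+\rho_t(Ax+b)$ (Proposition 3.3).
2. A CPQF is difference-definite if and only if $f=q+p+R_1+\dots+R_N$, where $p$ is convex and piecewise affine and the $R_i$ are strict chain functions of length at most $n$ (Proposition 4.2).

Section 2 collects the tools. Section 3 treats smooth functions and then general ones. Section 4 treats the difference-definite case and finds the least number of linear forms per summand. It also recovers Sun's theorem and shows that $q$ cannot always be made convex in the second representation.

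## 2. Kinks, Jumps, and Chain Functions

We work under the following conventions.

- **(C1)** The domain $D$ is a convex polyhedron of dimension $n$. A domain of lower dimension is handled inside its affine hull.
- **(C2)** The polyhedra are the closed $n$-dimensional *cells* into which a finite set $\mathcal H$ of hyperplanes cuts $D$. This is achieved by extending all facets. Neither this step nor a later enlargement of $\mathcal H$ affects difference-definiteness.

A *piecewise quadratic function* (PQF) is a continuous function $f:D\to\mathbb R$, convex or not, that agrees on each cell $P$ with a polynomial $f_P$ of degree at most two. It is *piecewise affine* if every $f_P$ is affine, and *smooth* if it is continuously differentiable on $\operatorname{int}D$.

A *wall* is an intersection of two cells that has dimension $n-1$. Any two cells containing a point are linked through walls containing that point, as one sees from a generic segment in $\operatorname{int}D$ near the point. Hence expressions that agree on all walls define a continuous function.

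**Definition 2.1.** Let $W=P_-\cap P_+$ be a wall. Let $h$ be the affine function with $\|\nabla h\|=1$ that vanishes on $W$ and is nonnegative on $P_+$. By continuity,
$$f_{P_+}-f_{P_-}=h\,\omega\tag{3}$$
for an affine function $\omega$. The restriction of $\omega$ to $W$ is the *kink* $\kappa_f$ of $f$ on $W$.

The gradient of $f$ changes by $\kappa_f(x)\nabla h$ at $x\in W$. The kink is linear in $f$ and does not depend on the order of the two cells. We use three elementary facts.

- **(K1)** A PQF is smooth if and only if all its kinks vanish.
- **(K2)** A PQF is convex if and only if its expressions are convex and its kinks are nonnegative.
- **(K3)** A PQF is difference-definite if and only if its kink is constant on each wall.

For (K1), apply the above remark on continuity to the gradients. For (K2), restrict $f$ to generic segments and pass to limits. For (K3), note that the Hessian $\nabla h\nabla\omega^T+\nabla\omega\nabla h^T$ of (3) is semidefinite exactly when $\nabla\omega$ is a multiple of $\nabla h$; this is Proposition 2.1 of Ref. 1.

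Next, let $z\in\operatorname{int}D$ and let $v=(v_1,\dots,v_n)$ be an ordered basis. For small $\varepsilon>0$, the sign of a nonconstant affine function $h$ at $z+\varepsilon v_1+\dots+\varepsilon^nv_n$ is the sign of the first nonzero number among
$$h(z),\ \nabla h^Tv_1,\ \dots,\ \nabla h^Tv_n.$$
So these points lie in the interior of one cell, which we say is *selected* by $(z,v)$. Write $f[z;v_1,\dots,v_n]$ for the expression of $f$ on that cell.

**Definition 2.2.** For $1\le m\le n$, the *$m$-fold jump* of $f$ at $(z,v)$ is the polynomial
$$\Delta_mf(z,v)=\sum_{\sigma\in\{\pm1\}^m}\sigma_1\cdots\sigma_m\,f[z;v_1,\dots,v_{n-m},\sigma_1v_{n-m+1},\dots,\sigma_mv_n].$$
Its *base* is $z+\operatorname{span}(v_1,\dots,v_{n-m})$. The *order* $\operatorname{ord}f$ is the largest $m$ for which some $m$-fold jump is nonzero, or $0$ if there is none.

Jumps are local, linear in $f$, and independent of the choice of $\mathcal H$. The order is the analogue of the critical flag length of Ref. 12.

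**Lemma 2.1.** Let $f$ be a PQF.

(a) Suppose that $\Delta_mf(z,v)\ne0$. Then for each $j>n-m$ there is a hyperplane $\{h_j=0\}\in\mathcal H$ with $h_j(z)=0$, $\nabla h_j^Tv_i=0$ for $i<j$, and $\nabla h_j^Tv_j\neq0$. The base is the intersection of these $m$ hyperplanes.

(b) Suppose that $f(x)=q(x)+\sum_{i=1}^Ng_i(A_ix)$ on $D$, where $q$ is quadratic, the $g_i$ are arbitrary real functions, and $\operatorname{rank}A_i\le k$. Then $\operatorname{ord}f\le k$.

**Proof.** (a) If there is no such hyperplane for some $j$, the selected cell does not depend on the sign of $v_j$, and the terms cancel in pairs. The $m$ hyperplanes contain the base and have independent normals, so their intersection equals the base.

(b) We may take $q=0$. Consider an $m$-fold jump with $m>k$ and base $z+E$. Since $\dim\ker A_i>\dim E$, there is a vector $d_i\in\ker A_i\setminus E$. For $I\subseteq\{1,\dots,N\}$, put $d_I=\sum_{i\in I}\eta_id_i$ with small numbers $\eta_i$. A difference along $d_i$ annihilates the $i$th summand, so
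$$\sum_I(-1)^{|I|}f(x+d_I)=0\quad\text{for }x\text{ near }z.$$
For generic $\eta$, none of the sets $z+d_I+E$ with $I\ne\emptyset$ is among the finitely many intersections of members of $\mathcal H$. By (a), the corresponding terms have zero $m$-fold jump at $(z,v)$. Hence so does the remaining term $f$. □

We turn to chain functions. A chain function of length zero is understood to be $0$.

**Lemma 2.2.** Formula (2) holds, and
$$\rho_t(u)=\int_0^\infty\max\{0,\,u_1-\beta t_1,\dots,u_k-\beta t_k\}\,d\beta.\tag{4}$$
The function $\rho_t$ is a finite CPQF. If $t$ is strictly increasing, then $\rho_t$ is continuously differentiable, and $\partial\rho_t/\partial u_j$ is the length of the set of $\beta\ge0$ at which $u_j-\beta t_j$ attains the maximum in (4). A sum of chain functions is a chain function. Multiplication by a positive constant preserves chain functions, their length, and strictness.

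**Proof.** For $y\ge0$, put $Y_j=y_j+\dots+y_k$ and $Y_{k+1}=0$. The objective in (1) equals
$$y^Tu-\tfrac12\sum_jw_jY_j^2=\sum_j\int_{Y_{j+1}}^{Y_j}(u_j-\beta t_j)\,d\beta.$$
The left side is the Lagrangian dual objective of (2). That program is feasible because $w_1>0$, so quadratic programming duality gives (2).

The right side is at most the integral in (4). As $\beta$ increases, the slope of the upper envelope increases, so the maximizing lines can be taken in order of decreasing index, ending with the zero line. Taking $y_j$ to be the length of the interval assigned to line $j$ gives equality. This proves (4).

Every monitoring function is a CPQF (Ref. 3, Example 11.18). If $t$ is strictly increasing, the quadratic form in (1) is positive definite. The maximizer is then unique and continuous in $u$, and it equals $\nabla\rho_t(u)$.

Finally, the sum of two integrands of the form (4) is the maximum of the pairwise sums of their terms, which again has that form. Also $c\rho_t(u)=\rho_{ct}(cu)$ for $c>0$. □

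The next lemma allows us to avoid negative coefficients.

**Lemma 2.3.** Any linear combination of strict chain functions of length at most $k$ is a quadratic function plus a sum of strict chain functions of length at most $k$.

**Proof.** Let $t$ be strictly increasing, of length $k\ge1$. Put $t'_k=t_1$ and $u'_k=-u_1$. For $j=2,\dots,k$, put
$$t'_{j-1}=t_1\Big(1-\frac{t_1}{t_j}\Big),\quad u'_{j-1}=\frac{t_1}{t_j}u_j-u_1,\quad t''_{j-1}=t_j-t_1,\quad u''_{j-1}=u_j-u_1.$$
The vectors $t'$ and $t''$ are positive and strictly increasing, of lengths $k$ and $k-1$. We claim that
$$\rho_t(u)+\rho_{t'}(u')=\rho_{t''}(u'')+u_1^2/(2t_1).\tag{5}$$
Solving (5) for $-\rho_t(u)$ and using induction on $k$ then proves the lemma.

In the $(\alpha,\beta)$-plane, let $\mathsf A,\mathsf B,\mathsf C,\mathsf E$ be the $0$–$1$ indicators of the sets
$$\{\alpha\ge0\},\quad\{\beta\ge0\},\quad\{\alpha+\beta t_1\ge u_1\},\quad\{\alpha+\beta t_j\ge u_j\text{ for all }j\ge2\}.$$
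Expanding both sides shows that
$$\mathsf{AB}(1-\mathsf{CE})+\mathsf C(1-\mathsf A)(1-\mathsf{BE})=\mathsf{BC}(1-\mathsf E)+\mathsf{AB}(1-\mathsf C)+\mathsf C(1-\mathsf A)(1-\mathsf B).$$
We integrate the five terms over the plane, writing $\alpha'=\alpha+\beta t_1-u_1$.

- The first gives $\rho_t(u)$, by (4).
- The second gives $\rho_{t'}(u')$, by (4) in the area-preserving coordinates $(\alpha',-\alpha/t_1)$.
- The third gives $\rho_{t''}(u'')$, by (4) in the coordinates $(\alpha',\beta)$.
- The last two are indicators of triangles with areas $(u_1)_+^2/(2t_1)$ and $(-u_1)_+^2/(2t_1)$.

This proves (5). □

For affine functions $\ell_0,\dots,\ell_r$ and nonempty index sets $S,I,J$ with $I\cap J=\emptyset$, write
$$M_S=\max_{i\in S}\ell_i,\qquad B_{IJ}=\Big(\min_{j\in J}\ell_j-M_I\Big)_+.$$
Apply the inclusion–exclusion formula for a minimum to $B_{IJ}+M_I=\min_{j\in J}M_{I\cup\{j\}}$. This gives
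$$B_{IJ}=-\sum_{T\subseteq J}(-1)^{|T|}M_{I\cup T}.\tag{6}$$
Thus $M_{I\cup J}$ equals $\pm B_{IJ}$ plus a linear combination of maxima over proper subsets. The following lemma is an additive form of the max-min representation of Ref. 8.

**Lemma 2.4.** Let the expressions of a piecewise affine function $p$ be among $\ell_0,\dots,\ell_r$. Then
$$p=\ell_0+\sum\epsilon_{IJ}B_{IJ}\quad\text{on }D,$$
where $(I,J)$ runs over the ordered partitions of $\{0,\dots,r\}$ into two nonempty sets and $\epsilon_{IJ}\in\{-1,0,1\}$. If $p\ge\ell_0$ on $D$, we may take all $\epsilon_{IJ}\ge0$.

**Proof.** The set
$$U_{IJ}=\{(x,\beta)\mid x\in D,\ M_I(x)<\beta<\min_{j\in J}\ell_j(x)\}$$
is convex. The continuous functions $\beta-p(x)$ and $\beta-\ell_0(x)$ do not vanish on it, so each has constant sign there. For nonempty $U_{IJ}$, put $\epsilon_{IJ}=1$ if $\ell_0<\beta<p$ on it, and $\epsilon_{IJ}=-1$ if $p<\beta<\ell_0$ on it. Put $\epsilon_{IJ}=0$ in all other cases.

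For fixed $x$, the nonempty fibers of the sets $U_{IJ}$ are the gaps between consecutive distinct values among $\ell_0(x),\dots,\ell_r(x)$. Their lengths are $B_{IJ}(x)$. The signed sum of the gaps between $\ell_0(x)$ and $p(x)$ is $p(x)-\ell_0(x)$. □

## 3. Chain Representation of General Convex Piecewise Quadratic Functions

We begin with piecewise affine functions. For $k=n$, the next statement is essentially contained in Refs. 9 and 10. For $D=\mathbb R^n$, with arbitrary affine functions allowed in the maxima, it is Theorem III.5 of Ref. 12. We need it on $D$, with the maxima formed from the expressions of the function itself, so we give a proof. The proof turns cones toward a generic direction, as in Lawrence's method (Ref. 13).

**Proposition 3.1.** Let $p$ be piecewise affine, with distinct expressions $\ell_0,\dots,\ell_r$ and $\operatorname{ord}p\le k$. Then $p$ is, on $D$, a linear combination of functions $M_S$ such that $|S|\le k+1$ and the gradients $\nabla\ell_i$, $i\in S$, are affinely independent.

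**Proof.** By Lemma 2.4 and (6), $p$ is a linear combination of functions $M_S$. For a nonzero vector $\lambda\in\mathbb R^S$ with sum zero, put
$$h_\lambda=\sum_{i\in S}\lambda_i\ell_i,\qquad J=\{i\in S\mid\lambda_i>0\},\qquad I=S\setminus J.$$
Whenever $M_I(x)\le\theta\le\min_{j\in J}\ell_j(x)$, we have
$$h_\lambda(x)=\sum_{i\in S}|\lambda_i|\,|\ell_i(x)-\theta|.\tag{7}$$
In particular, $B_{IJ}(x)>0$ implies $h_\lambda(x)>0$.

*Step 1.* If some $h_\lambda$ is nonpositive on $D$, then $B_{IJ}=0$ on $D$, and (6) replaces $M_S$ by maxima over smaller sets. Repeat this until no set in the representation admits such a $\lambda$.

For each remaining $S$ the gradients are affinely independent, since otherwise some $h_\lambda$ would be a nonpositive constant. Hence the set $X_S$ on which all $\ell_i$, $i\in S$, agree is an affine set of codimension $|S|-1$. The nonzero affine functions vanishing on $X_S$ are exactly the $h_\lambda$. By the separation theorem, $X_S$ meets $\operatorname{int}D$.

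*Step 2.* Suppose that the largest remaining sets have $m+1$ elements, with $m>k$. Let $X$ be one of their sets $X_S$, and let $\mathcal S$ consist of all remaining $S$ with $X_S=X$. Choose a generic affine function $h$ vanishing on $X$. For each $S\in\mathcal S$ we then have $h=h_\lambda$ with every $\lambda_i\ne0$. Use the corresponding partition in (6) to replace $M_S$ by $\pm B_{IJ}$ and smaller maxima. Let $\psi$ be the sum of the resulting terms $B_{IJ}$, with their coefficients. We show that $\psi=0$.

All $m$-fold jumps of $\psi$ with base $X$ vanish, because this holds for $p$ and for every other term of the representation. Indeed, maxima over at most $m$ indices have order below $m$ by Lemma 2.1(b). For $|S|=m+1$, Lemma 2.1(a) shows that a nonzero $m$-fold jump of $M_S$ has base $X_S$.

Take a point of $X\cap\operatorname{int}D$ as origin. The hyperplanes $\{\ell_i=\ell_j\}$ with $i\neq j$ in a common $S\in\mathcal S$ contain $X$, and they cut $\mathbb R^n/X\cong\mathbb R^m$ into cones. Let $\mathcal C$ be the set of cones on which the expression of $\psi$ is nonzero. Each of them lies in one of the sets $\{\min_{j\in J}\ell_j\ge M_I\}$. By (7), $h$ is positive on each such cone except at the origin. So the convex hull $K$ of these cones is pointed.

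We claim that, for any nonempty family $\mathcal C$ of such cones with pointed convex hull, there is a basis $e_1,\dots,e_m$ with the following property: $(0,(\sigma_1e_1,\dots,\sigma_me_m))$ selects a member of $\mathcal C$ exactly when all $\sigma_i=1$.

This is trivial for $m=0$. For $m\ge1$, let $e_1$ span an extreme ray of $K$. Then $e_1$ lies in a member of $\mathcal C$, while $-e_1\notin K$. So no basis beginning with $-e_1$ selects a member of $\mathcal C$. Modulo $e_1$, the cones containing $e_1$ become the cones cut out by the hyperplanes through $e_1$. Those coming from $\mathcal C$ form a nonempty family inside the image of $K$. That image is pointed because the ray is extreme. Induction now supplies $e_2,\dots,e_m$ and proves the claim.

If $\mathcal C$ were nonempty, a basis of $X$ followed by representatives of $e_1,\dots,e_m$ would give an $m$-fold jump of $\psi$ with base $X$ and exactly one nonzero term. This is impossible, so $\psi=0$.

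We have removed the sets in $\mathcal S$ and introduced only smaller ones. Do this for every $X$, and return to Step 1. The largest size decreases each time, until it is at most $k+1$. □

We now pass to smooth functions by integrating along a direction. Raising degree and smoothness in this way is familiar from multivariate truncated powers (Ref. 14). Formula (4) identifies the resulting integrals as chain functions.

**Proposition 3.2.** A smooth PQF $s$ with $\operatorname{ord}s\le k$, convex or not, is on $D$ a quadratic function plus a finite sum of strict chain functions of length at most $k$.

**Proof.** By Lemma 2.3, it suffices to obtain a linear combination of such chain functions in place of a sum. Let $L$ be a subspace along which the directional derivatives of $s$ vanish identically. We use downward induction on $\dim L$; the case $L=\{0\}$ is the assertion. If $L=\mathbb R^n$, then $s$ is constant.

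Otherwise, choose $d\notin L$ such that $d^THd\ne d^TH'd$ for any two different Hessians $H,H'$ of expressions of $s$. The derivative $\partial_ds$ is piecewise affine. Its jumps are the derivatives of those of $s$, so its order is at most $k$. Proposition 3.1 gives
$$\partial_ds=\sum_Sc_SM_S,\qquad|S|\le k+1.$$

Each $\ell_i$ here is $\partial_ds_P$ for some cell $P$. Its gradient is therefore $H_id$, where $H_i$ is the Hessian of $s_P$. Within one set $S$ the gradients are distinct. Hence so are the $H_i$, and so are the numbers $\tau_i=d^TH_id$. Let $i(S)\in S$ have the largest $\tau_i$, and define
$$R_S(x)=\int_0^\infty(M_S-\ell_{i(S)})(x+\beta d)\,d\beta.$$
By (4), this is a strict chain function of length $|S|-1$. Its arguments are $\ell_i-\ell_{i(S)}$ and its parameters are $\tau_{i(S)}-\tau_i$. Replacing $x$ by $x+\varepsilon d$ moves the lower limit of integration to $\varepsilon$, so
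$$\partial_dR_S=\ell_{i(S)}-M_S.$$

All the $\ell_i$, and hence all the $R_S$, are constant along $L$. Since $d\notin L$, there is a quadratic function $q$, constant along $L$, with $\partial_dq=\sum_Sc_S\ell_{i(S)}$. The smooth PQF
$$s+\sum_Sc_SR_S-q$$
has zero derivatives along $L+\mathbb Rd$. Its order is at most $k$ by Lemma 2.1(b). The induction hypothesis applies to it and completes the proof. □

It remains to remove kinks, whose size may vary along a wall. Chain functions with repeated parameters do this.

**Proposition 3.3.** A PQF $f$ has nonnegative kinks if and only if
$$f(x)=q(x)+\rho_t(Ax+b)\quad\text{for all }x\in D,\tag{8}$$
for some quadratic function $q$, not necessarily convex, and some chain function. In particular, every CPQF has the form (8) on its domain.

**Proof.** Chain functions are convex, so (8) implies that the kinks are nonnegative.

For the converse, we construct a sum of chain functions that has the same kinks as $f$. The difference is then smooth by (K1). Proposition 3.2 applies to it, and Lemma 2.2 merges all the chain functions into one.

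*Step 1: We write the kinks of $f$ as a mixture of kinks of convex piecewise affine functions.* Add the coordinate hyperplanes to $\mathcal H$, so that no cell contains a line. For a polyhedron $P$, let $\hat P\subseteq\mathbb R^{n+1}$ be the closed cone generated by $\{1\}\times P$. For an affine function $h$, let $\hat h$ be the linear form with $\hat h(1,x)=h(x)$. For a cell $P$, let $F_P$ be the quadratic form with $F_P(1,x)=f_P(x)$.

The cones over the cells are pointed and, with their faces, form a fan covering $\hat D$. Take a simplicial refinement and a generator $e$ on each of its rays. The coordinates in the simplicial cones give
$$(1,x)=\sum_e\nu_e(x)\,e,\qquad x\in D,$$
where each $\nu_e$ is nonnegative and piecewise affine. If $\nu_e(x)>0$, then $e\in\hat P$ for every cell $P$ containing $x$.

Fix $e$. For $x$ interior to a cell, let $P(e,x)$ be the cell whose cone contains $e+\varepsilon(1,x)$ for all small $\varepsilon>0$. For $\{h=0\}\in\mathcal H$, the sign of $h$ on this cell is that of $\hat h(e)$ if $\hat h(e)\neq0$, and that of $h(x)$ otherwise. Thus $P(e,x)$ depends only on the cell $P$ containing $x$, and it equals $P$ when $e\in\hat P$. Define
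$$p_e(x)=\nabla F_{P(e,x)}(e)^T(1,x).$$
This function is affine on the interior of each cell.

Let $x$ cross a wall $W\subseteq\{h=0\}$ at a relative interior point $\bar x$, in the direction of increasing $h$, where $\|\nabla h\|=1$. If $\hat h(e)\ne0$, the expression of $p_e$ does not change. If $\hat h(e)=0$, then $P(e,x)$ changes across a wall $W'\subseteq\{h=0\}$ whose cone contains $e+\varepsilon(1,\bar x)$ for small $\varepsilon$. Hence $e\in\hat W'$.

Let $h\omega'$ be the difference (3) at $W'$. The corresponding quadratic forms differ by $\hat h\hat\omega'$, so the expression of $p_e$ changes by $\hat\omega'(e)\,h$. This change vanishes on $W$. Moreover $\hat\omega'(e)\ge0$, because $\omega'\ge0$ on $W'$. Therefore $p_e$ extends to a convex piecewise affine function on $D$.

Now let $x\in W$, and let $h\omega$ be the difference (3) at $W$. If $\nu_e(x)>0$, then $e$ lies in the cones over both cells at $W$. So $W'=W$, and the kink of $p_e$ on $W$ is $\hat\omega(e)$. Consequently,
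$$\kappa_f(x)=\hat\omega(1,x)=\sum_e\nu_e(x)\hat\omega(e)=\sum_e\nu_e(x)\,\kappa_{p_e}(x).\tag{9}$$
This identity remains true when $\mathcal H$ is enlarged.

*Step 2: We simplify the weights.* By Lemma 2.4 with $\ell_0=0$, each $\nu_e$ is a sum of functions $B_{IJ}$. Each of these has the form $\mu_+$, where $\mu$ is a minimum of finitely many affine functions. Each $p_e$ is the maximum of its expressions. In view of (9), it suffices to solve the following problem. Given $p=\max_j\ell_j$ and $\mu=\min_i\mu_i$, with affine $\ell_j$ and $\mu_i$, find a chain function $R$ such that
$$\kappa_R=\mu_+\,\kappa_p\quad\text{on every wall}.\tag{10}$$

*Step 3: We construct $R$.* Choose distinct positive numbers $\gamma_{ij}$, and put
$$\Phi(x,\beta)=\max\Big\{p(x),\ \max_{i,j}\big[\ell_j(x)+\gamma_{ij}(\beta-\mu_i(x))\big]\Big\}.$$
Write the term with the largest $\gamma_{ij}$ as $\varphi(x)+\gamma\beta$, and let
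$$R(x)=\int_0^\infty[\Phi(x,\beta)-\varphi(x)-\gamma\beta]\,d\beta.$$
If we expand $p$ as a maximum, (4) shows that $R$ is a chain function.

If we instead keep $p$ as a single term, then $R(x)=\rho_t(u(x))$ with strictly increasing $t$. The last component of $u$ is $p-\varphi$, and the other components are affine.

The term $p(x)$ attains the maximum in $\Phi$ exactly when $\beta\le\mu(x)$. Indeed, in that case every other term is at most $p(x)$. Otherwise, the term with $\ell_j(x)=p(x)$ and $\mu_i(x)=\mu(x)$ is larger. By Lemma 2.2, $\rho_t$ is continuously differentiable, and its last partial derivative at $u(x)$ is $\mu(x)_+$. The chain rule on the two sides of a wall now gives (10). □

**Remark 3.1.** Proposition 2.2 of Ref. 1 shows that $\rho_{VQ}$ is difference-definite when $Q$ is positive definite. The extension to singular $Q$ mentioned there fails. For example, $\rho_{(1,1)}(u)=\max(0,u_1,u_2)^2/2$ changes by $(u_1^2-u_2^2)/2$ across the wall $u_1=u_2\ge0$. By Proposition 3.3, monitoring functions in fact produce every CPQF on its domain, up to an affine substitution and a quadratic term.

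**Remark 3.2.** Let $f$ be a CPQF, and take $\gamma\ge0$ so large that $\nabla^2q+\gamma I=C^TC$ for some matrix $C$. By (2) and (8), the proximal problem of minimizing $f(x)+\gamma\|x-\bar x\|^2/2$ becomes, up to a constant,
$$\min\Big\{\tfrac12y^Ty+c^Tx+\tfrac12\sum_jw_j\zeta_j^2\ \Big|\ y=Cx,\ x\in D,\ \sum_{i\le j}w_i\zeta_i\ge(Ax+b)_j\ \text{for all }j\Big\}.$$
This is a monotropic program, with a separable convex objective and linear constraints. Only $c$ depends on $\bar x$. We make no claim that it is small.

## 4. Partial Separability of the Difference-Definite CPQF

For a difference-definite function, a single piecewise affine function removes all the kinks.

**Proposition 4.1.** A PQF $f$ is difference-definite if and only if $f=s+p$, where $s$ is a smooth PQF and $p$ is piecewise affine. In that case,
$$\operatorname{ord}f=\max(\operatorname{ord}s,\operatorname{ord}p).$$
If $f$ is convex, so are $s$ and $p$.

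**Proof.** Sufficiency follows from (K1) and (K3).

Conversely, suppose that the kinks of $f$ are constant on walls. For $z\in\operatorname{int}D$, take an open ball in $D$ about $z$ that meets only those hyperplanes of $\mathcal H$ which contain $z$. On this ball, replace each expression of $f$ by its first-order Taylor polynomial at $z$. The difference (3) becomes $\omega(z)h$. We thus obtain a piecewise affine function on the ball with the same kinks as $f$.

Two of these local functions differ by an affine function on their common domain. Since $\operatorname{int}D$ is simply connected, they can be adjusted by affine functions so that they agree on all overlaps. The result is affine on the interior of each cell, and it extends to a piecewise affine function $p$ on $D$. By (K1), $s=f-p$ is smooth.

In any such decomposition, $p$ has the kinks of $f$ and $s$ has its Hessians. The assertion about convexity follows from (K2).

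The expressions of $s$ on the cells containing $z$ have the same value and gradient at $z$. Hence $\Delta_ms(z,v)$ is a quadratic form in $x-z$, whereas $\Delta_mp(z,v)$ is affine. Their sum vanishes only if both do. □

**Proposition 4.2.** For a CPQF $f$ and $0\le k\le n$, the following are equivalent.

(a) The function $f$ is difference-definite and $\operatorname{ord}f\le k$.

(b) The function $f$ is difference-definite and is, on $D$, a quadratic function plus a finite sum of arbitrary functions of at most $k$ linear forms each.

(c) On $D$, we have
$$f=q+p+R_1+\dots+R_N.\tag{11}$$
Here $q$ is quadratic, not necessarily convex. The $R_i$ are strict chain functions of length at most $k$. The function $p$ is convex and piecewise affine, and it is a linear combination of maxima of at most $k+1$ affine functions.

In particular, $f$ is difference-definite if and only if (c) holds with $k=n$. For every $n\ge1$, some smooth CPQF on $\mathbb R^n$ fails (b) for $k=n-1$.

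**Proof.** Assume (a). Proposition 4.1 gives $f=s+p$, with both terms convex and of order at most $k$. Propositions 3.1 and 3.2 then give (c).

Assume (c). Strict chain functions are smooth, so $f$ is difference-definite by Proposition 4.1. A maximum of $k+1$ affine functions is an affine function plus a function of $k$ linear forms. Hence (b) holds. Finally, (b) implies (a) by Lemma 2.1(b).

For the last assertion, take $\rho_t$ on $\mathbb R^n$ with strictly increasing $t$. By (4), its derivative in the direction $t$ is $\max(0,u_1,\dots,u_n)$. By (6), this differs from $\pm(\min_ju_j)_+$ by a function of order below $n$. The $n$-fold jump of $(\min_ju_j)_+$ at the origin, in the standard basis, has the single nonzero term $u_n$. Thus $\operatorname{ord}\rho_t=n$. □

Sun's theorem belongs to the case $k=1$. That case also covers many subdivisions that are not made of boxes, including all those cut out by hyperplanes in general position. The first paragraph of the next proof is the usual compatibility argument for splines on cross-cut partitions (Ref. 15). The normalization in the last paragraph is Sun's.

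**Corollary 4.1.** Let $f$ be a difference-definite CPQF. Suppose that no affine set of dimension $n-2$ meeting $\operatorname{int}D$ lies in three hyperplanes of $\mathcal H$. Then
$$f(x)=q(x)+\sum_jg_j(a_j^Tx)\quad\text{on }D,$$
where $q$ is quadratic, the $a_j$ are pairwise nonparallel normals of members of $\mathcal H$, and the $g_j$ are CPQFs of one variable. If $f$ is defined on boxes, the sum is separable and $q$ can be taken to be the expression of $f$ on one box, so that $q$ is convex.

**Proof.** Suppose that some two-fold jump is nonzero. Lemma 2.1(a) gives hyperplanes $\{h_{n-1}=0\}$ and $\{h_n=0\}$ through its base, and no other member of $\mathcal H$ contains the base. The four selected cells therefore differ only in the signs of these two functions. By (K3), the difference across a wall in $\{h=0\}$ is a linear combination of $h$ and $h^2$. So the jump is a polynomial without constant term in $h_{n-1}$, and also one in $h_n$. It is therefore zero, a contradiction. An $(m+1)$-fold jump is a difference of two $m$-fold jumps, so $\operatorname{ord}f\le1$.

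Apply Proposition 4.2 with $k=1$ and group parallel directions. This gives the displayed form with continuous piecewise quadratic $g_j$ on the intervals $a_j^TD$. Absorb into $q$ every $g_j$ that is quadratic on its whole interval. If $c$ is an interior breakpoint of $g_j$, only the $j$th term changes its expression at a generic point of $\{a_j^Tx=c\}\cap\operatorname{int}D$. Hence this hyperplane belongs to $\mathcal H$, and the kink of $g_j$ at $c$ is nonnegative.

Subtract from $g_j$ one of its expressions with least second derivative, and add that expression to $q$. Then $g_j$ is convex and vanishes on an open subinterval $T_j$ of $a_j^TD$. If $f$ is defined on boxes, then $D$ is a box and the $a_j$ can be taken to be coordinate vectors. Some open subset of $D$ then satisfies $a_j^Tx\in T_j$ for all $j$, and $f=q$ there. □

One may ask whether $q$ in (11) can always be made convex, perhaps by allowing somewhat longer chains. No bound on their length in terms of $n$ is enough.

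**Proposition 4.3.** Let $\Pi\subset\mathbb R^2$ be a regular polygon with $r\ge5$ sides, and let $f(x)=\operatorname{dist}(x,\Pi)^2/2$, a smooth CPQF on $\mathbb R^2$. Suppose that $f=q+p+\sum_iR_i$, where $q$ is a convex quadratic function, $p$ is convex and piecewise affine, and the $R_i$ are finitely many chain functions. Then some $R_i$ has length at least $r$.

**Proof.** Let $E_1,\dots,E_r$ be the edges in cyclic order, with outer unit normals $a_1,\dots,a_r$. The function $f$ is constant on $\Pi$ and on each segment $E_j+\eta a_j$, $\eta\ge0$. All the summands are convex, so each is affine on each of these sets. In particular, $q$ is affine.

The kinks of the summands are nonnegative and add up to zero, so $p$ is affine too. Hence some $R_i$, of length $k$ say, is not affine.

Write this $R_i$ as the integral (4). The integrand is convex in $x$ and continuous in $\beta$. It is therefore affine on each of the above sets for every $\beta$. For some $\beta$ it is not affine on $\mathbb R^2$. Fix such a $\beta$ and subtract the expression on $\Pi$. We obtain a nonzero convex piecewise affine function $\Phi$ that has at most $k+1$ expressions and vanishes on $\Pi$.

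On the half-strip $E_j+\mathbb R_+a_j$, use a coordinate $\xi$ along $E_j$ and the distance $\eta$ from $E_j$. There $\Phi=\phi_0(\eta)+\xi\phi_1(\eta)$, where $\phi_0$ and $\phi_1$ are continuous and piecewise affine and $\phi_1(0)=0$. No expression of $\Phi$ contains a term $\xi\eta$, so $\phi_1=0$. Consequently, if $\Phi$ is unbounded above on this half-strip, it has an expression whose gradient is a positive multiple of $a_j$.

The function $\Phi$ majorizes each of its expressions on $\mathbb R^2$, and one of them is nonconstant. Its gradient has a positive inner product with some $a_j$, so $\Phi$ is unbounded above on the $j$th half-strip. This gives an expression with gradient in the direction $a_j$. Since
$$a_j^Ta_{j+1}=\cos(2\pi/r)>0,$$
the same argument applies to the next half-strip, and so on around the polygon. Together with the zero expression, this gives $r+1$ distinct expressions. Hence $k\ge r$. □

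**Remark 4.1.** For the same function $f$, Proposition 3.2 gives a representation with chains of length at most two. Its quadratic term is therefore necessarily nonconvex.

## 5. Conclusions

Up to a quadratic term, one family of monitoring functions describes all convex piecewise quadratic functions with polyhedral pieces. Each member is the value of a separable convex quadratic program with nested constraints. The difference-definite functions are exactly those for which a convex piecewise affine term and strict chains of length at most $n$ suffice. Their order is the least number of linear forms needed per summand. On boxes the order is at most one, and Sun's theorem follows.

Outside the box case, the quadratic term cannot in general be convex if the chains are to have bounded length. We leave open whether it can be made convex for every strongly convex CPQF when chains of any length are allowed. We also leave open how large the representations must be in terms of the number of polyhedra.
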